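# Sharp Quantization Thresholds of GenQSGD for Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) saves communication by running many local iterations and by quantizing model updates. Existing analyses of GenQSGD and its special case FedPAQ combine the two only by shrinking the step size as the number $K$ of local iterations grows. This paper asks how coarse the quantizers may be when $K$ is unrestricted. The answer depends on the end-to-end relative quantization variance $\bar q$. First, we show that if $\bar q<1/4$, GenQSGD converges on every smooth convex problem for every $K$, with an error bound of the same form as that of unquantized local SGD. We also cover unequal numbers of local iterations. Then, we show that $1/4$ is sharp: for every $\bar q>1/4$, GenQSGD can diverge exponentially on every sample path, even with a strongly convex loss and exact gradients. The corresponding threshold is $1$ for quadratic losses, $0$ for non-convex losses, and $1/4+\Theta(1/\log K)$ for convex losses with a given $K$. Finally, we determine exactly how much the server must scale down its update to tolerate coarser quantizers.

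## I. Introduction

In edge computing systems, sending a model over a wireless link is often far more expensive than computing a gradient. FL algorithms therefore let each worker run many iterations of stochastic gradient descent (SGD) between transmissions, and they quantize whatever is transmitted. GenQSGD, introduced by Li, Cui, and Lau [1] and extended in [2], [3], does both. It quantizes the uplink and the downlink and lets different workers run different numbers of local iterations.

Let $\gamma$ be the step size, $L$ the smoothness constant, and $K$ the number of local iterations. The error bound in [1] is informative only if $\gamma LK<1/2$, and its quantization term grows linearly with $K$. The analyses of FedPAQ [4] and FedCOM [5] also need $\gamma LK=O(1)$, even for convex losses and i.i.d. data. In that setting, the number of global iterations required in [5] is of order $\epsilon^{-1}\log(1/\epsilon)$ for accuracy $\epsilon$. Without quantization, no such restriction is needed [6], [7]. In [8], the restriction reappears as soon as the server multiplies the averaged update by a constant larger than one. Methods such as [9] combine compression with local training by adding control variates, which changes the algorithm.

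General tools do not settle the matter. The composition rule for averaged operators [10] tolerates only a relative variance of order $1/(\gamma LK)$. Relative errors have been studied for one proximal step [11] and for individual gradient steps [12], and [13] studies a single extrapolation at the end of a run of gradient descent. In GenQSGD, the error is proportional to the displacement of an entire run, and it is fed into the next run.

This paper asks whether a *fixed* quantization precision suffices for *arbitrarily many* local iterations, and if so, which one. For convex losses, we prove that a relative variance below $1/4$ suffices and that no larger constant does. Quadratic losses tolerate four times as much. The gap arises because gradient descent on a convex function can travel along a half circle around a minimizer, which turns a quantization error into an update twice as long. The same effect makes ordinary random sparsification fail at rates that are safe for all quadratics. We also find the exact threshold for every server step size up to one, and we show that without quantization the server step size can be raised to $3/2$ but not beyond. To the best of our knowledge, neither these convex thresholds nor any positive $K$-independent tolerance for GenQSGD was known.

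**Notation:** $\|\cdot\|$ is the Euclidean norm, $t_+\triangleq\max\{t,0\}$, and $H_K\triangleq\sum_{k=1}^K1/k$. For a random vector $Y$, $\operatorname{Var}(Y)\triangleq\mathbb E\|Y-\mathbb EY\|^2$. A bar over a vector denotes its average over the workers.

## II. System Model

We use the system of [1], with a server indexed by $0$ and workers indexed by $n\in\mathcal N\triangleq\{1,\dots,N\}$.

**Problem 1 (Machine Learning Problem).**
$$f^*\triangleq\min_{x\in\mathbb R^D}f(x),\qquad f(x)\triangleq\mathbb E[F(x;\zeta)].$$

**Assumption 1 (Random Quantization).** Node $n\in\{0\}\cup\mathcal N$ has a quantizer $Q_n$ with $\mathbb E[Q_n(y)]=y$ and $\mathbb E\|Q_n(y)-y\|^2\le q_n\|y\|^2$ for all $y$. Each call uses independent randomness.

**Assumption 2 (I.I.D. Samples).** All workers draw fresh independent samples from the same distribution. The gradient $\nabla F(x;\zeta)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$.

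**Assumption 3 (Smoothness and Convexity).** The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$.

We do not assume bounded gradients. Convexity is dropped only in Theorem 3(iii). The *end-to-end relative variance* is
$$\bar q\triangleq q_0+\frac{1+q_0}{N^2}\sum_{n\in\mathcal N}q_n .$$

## III. Algorithm Description and Convergence Analysis

In this section, we recall GenQSGD and bound its error without restricting $\gamma LK$.

### A. Algorithm Description

The parameters are the number of global iterations $K_0$, the numbers of local iterations $K_n$, the mini-batch size $B$, and the step size $\gamma\in(0,1/L]$. We also include a server step size $\theta$, as in [5], [8]. GenQSGD is the case $\theta=1$, which is assumed until Section V.

**Algorithm 1 (GenQSGD).** All nodes start from a common model $x_1$. For $r=1,\dots,K_0$:

1. Worker $n$ sets $y_{r,n,0}=x_r$ and runs $K_n$ steps of mini-batch SGD, obtaining $y_{r,n,1},\dots,y_{r,n,K_n}$.
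2. Worker $n$ sends $Q_n(d_{r,n})$, where $d_{r,n}\triangleq y_{r,n,K_n}-x_r$.
3. The server multicasts $\hat d_r\triangleq Q_0\big(\frac1N\sum_nQ_n(d_{r,n})\big)$, and all nodes set $x_{r+1}=x_r+\theta\hat d_r$.

Let $R\triangleq\|x_1-x^*\|$. Let $\mathbb E_r$ and $\operatorname{Var}_r$ be conditional on the history up to $x_r$. Define $m_{r,n}\triangleq\mathbb E_r[d_{r,n}]$ and $\nu_r\triangleq\hat d_r-\bar m_r$, so that $\mathbb E_r[\nu_r]=0$.

For any random input $Y$, Assumption 1 gives $\operatorname{Var}(Q_n(Y))\le q_n\|\mathbb EY\|^2+(1+q_n)\operatorname{Var}(Y)$. Applying this to the independent workers and then to the server yields
$$\mathbb E_r\|\nu_r\|^2\le q_0\|\bar m_r\|^2+\frac{1+q_0}{N^2}\sum_n\Big(q_n\|m_{r,n}\|^2+(1+q_n)\operatorname{Var}_r(d_{r,n})\Big).\tag{1}$$

Let $\Phi x\triangleq x-\gamma\nabla f(x)$ and $P\triangleq\Phi^K$. It is standard that $\Phi$ is nonexpansive under Assumption 3.

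We call the case $\sigma=0$ and $K_1=\dots=K_N=K$ the *exact-gradient setting*. In this setting, with $\Delta_r\triangleq Px_r-x_r$, (1) gives
$$x_{r+1}=x_r+\theta(\Delta_r+\nu_r),\qquad \mathbb E_r\|\nu_r\|^2\le\bar q\|\Delta_r\|^2.\tag{2}$$

### B. Convergence Analysis

The main idea is to compare each run of local iterations with the endpoint of the previous run, instead of with $x^*$. The function values then telescope.

**Lemma 1 (Amplification of Errors).** Let $\beta\triangleq(1-\gamma L)/H_K\ge0$.

(i) For all $x,z$,
$$\|Px-z\|^2+\beta\|Px-x\|^2+2\gamma K\big(f(Px)-f(z)\big)\le\|x-z\|^2.\tag{3}$$

(ii) Every sequence $x_1,\dots,x_{K_0}$ satisfies
$$\sum_{r=1}^{K_0}\|Px_r-x_r\|^2\le\frac{4}{(1+\beta)^2}\Big(R^2+\sum_{r=1}^{K_0-1}\|x_{r+1}-Px_r\|^2\Big).\tag{4}$$

(iii) For all $x$, $\frac\gamma2\|\nabla f(x)\|\le\|Px-x\|\le\gamma K\|\nabla f(x)\|$.

*Proof.* (i) Let $w_k=\Phi^kx$, $\delta_k=w_{k+1}-w_k$, and $f_k=f(w_k)$. Convexity and smoothness give
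$$f_{k+1}-f(z)\le\langle\nabla f(w_k),w_{k+1}-z\rangle+\tfrac L2\|\delta_k\|^2.$$
Multiplying by $2\gamma$ gives the usual one-step inequality (cf. [14]):
$$\|w_{k+1}-z\|^2+(1-\gamma L)\|\delta_k\|^2+2\gamma(f_{k+1}-f(z))\le\|w_k-z\|^2.$$
The choice $z=w_k$ shows that $2\gamma(f_k-f_{k+1})\ge\|\delta_k\|^2$. Hence
$$2\gamma\sum_{k=1}^K(f_k-f_K)=2\gamma\sum_{k<K}k(f_k-f_{k+1})\ge\sum_{k<K}k\|\delta_k\|^2.$$
Sum the one-step inequality over $0\le k<K$ and use this bound. The coefficient of $\|\delta_k\|^2$ is then at least $(1-\gamma L)(k+1)$. By the Cauchy–Schwarz inequality, $\|Px-x\|^2\le H_K\sum_k(k+1)\|\delta_k\|^2$, which proves (3).

(ii) Let $z_1=x^*$, $z_{r+1}=Px_r$, and $u_r=x_r-z_r$. Sum (3) over the pairs $(x_r,z_r)$. The function values add up to $2\gamma K(f(Px_{K_0})-f^*)\ge0$. Therefore
$$\sum_r\big(\|u_r+\Delta_r\|^2+\beta\|\Delta_r\|^2\big)\le\sum_r\|u_r\|^2.\tag{5}$$
This says that $(1+\beta)\sum_r\|\Delta_r\|^2\le-2\sum_r\langle u_r,\Delta_r\rangle$. The Cauchy–Schwarz inequality gives (4).

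(iii) We have $\frac\gamma2\|\nabla f(x)\|^2\le f(x)-f(Px)\le\|\nabla f(x)\|\,\|Px-x\|$. The upper bound follows from $\|\delta_k\|\le\|\delta_0\|$. ∎

To handle unequal numbers of local iterations, define
$$\bar K\triangleq\frac1N\sum_nK_n,\qquad c^2\triangleq\frac1N\sum_n\Big(\frac{K_n}{\bar K}-1\Big)^2,\qquad\Gamma\triangleq\min\big\{7,\max\{4,\,3+4c^2\}\big\}.$$
Let $\hat q\triangleq\bar q$ if all $K_n$ are equal, and $\hat q\triangleq q_0+\frac{1+q_0}{N}\max_{n\in\mathcal N}q_n$ otherwise. Note that $\hat q=\bar q$ also holds when the workers have equal $q_n$.

We measure the error by
$$\mathcal E\triangleq\frac1{K_0N\bar K}\sum_{r=1}^{K_0}\sum_n\sum_{k=1}^{K_n}\mathbb E\big[f(y_{r,n,k})-f^*\big].$$
By convexity, $\mathcal E$ also bounds the error of the average of all local models. Forming this average takes one accurate upload at the end. Our bounds use three terms:
$$\mathcal E_1\triangleq\frac{R^2}{\gamma K_0\bar K},\qquad \mathcal E_2\triangleq\frac{\gamma\sigma^2(1+q_0)\sum_n(1+q_n)K_n}{NB\sum_nK_n},\qquad \mathcal E_3\triangleq\frac{\gamma^2L\sigma^2\sum_nK_n^2}{B\sum_nK_n}.$$

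**Theorem 1 (Convergence of GenQSGD).** Suppose that Assumptions 1–3 hold, $\gamma\in(0,1/L]$, and $\Gamma\hat q<1$. Then
$$\mathcal E\le\frac{\mathcal E_1+\mathcal E_2+17\mathcal E_3}{\big(1-\sqrt{\Gamma\hat q}\big)^2}.$$
The condition is $\hat q<1/4$ whenever $c\le1/2$, in particular for equal $K_n$. The condition $\hat q<1/7$ suffices for arbitrary $K_1,\dots,K_N$.

*Proof.* Let $\sigma_B^2=\sigma^2/B$.

*Step 1: one local run.* Condition on $x_r=x$ and fix a worker. Write $K$ for its number of iterations, $y_k$ for its iterates, and $\mu_k=\mathbb Ey_k$.

Each step applies the nonexpansive map $\Phi$ and adds conditionally centered noise of variance at most $\gamma^2\sigma_B^2$. Hence
$$\operatorname{Var}(y_k)+\|\mu_k-\Phi^kx\|^2=\mathbb E\|y_k-\Phi^kx\|^2\le k\gamma^2\sigma_B^2.\tag{6}$$
In particular, $\|\mu_K-\Phi^Kx\|\le\sqrt K\gamma\sigma_B$. Moreover, $\|\mu_k-\Phi\mu_{k-1}\|\le\gamma L\sqrt{\operatorname{Var}(y_{k-1})}$, which gives $\|\mu_K-\Phi^Kx\|\le\gamma^2LK^{3/2}\sigma_B$. Multiplying these two bounds,
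$$\|\mu_K-\Phi^Kx\|^2\le\gamma^3LK^2\sigma_B^2.\tag{7}$$

Using convexity and smoothness at $y_{k-1}$ and taking expectations, as for an inexact oracle [15], we get
$$f(\mu_k)-f^*\le\langle\mathbb E\nabla f(y_{k-1}),\mu_k-x^*\rangle+\tfrac L2\big(\|\mu_k-\mu_{k-1}\|^2+\operatorname{Var}(y_{k-1})\big).$$
We also have $\gamma\mathbb E\nabla f(y_{k-1})=\mu_{k-1}-\mu_k$ and $\mathbb Ef(y_k)\le f(\mu_k)+\frac L2\operatorname{Var}(y_k)$. Summing over $k$ and using (6) and $\gamma L\le1$,
$$2\gamma\sum_{k=1}^K\mathbb E[f(y_k)-f^*]+\|\mu_K-x^*\|^2\le\|x-x^*\|^2+\gamma^3LK^2\sigma_B^2.\tag{8}$$

*Step 2: summing over global iterations.* For an array of random vectors $a_{r,n}$, define the norm
$$[a]\triangleq\Big(\sum_{r=1}^{K_0}\frac1N\sum_n\mathbb E\|a_{r,n}\|^2\Big)^{1/2}.$$
Sequences indexed only by $r$ are regarded as constant in $n$. All the norms below are finite by (1), (6), and the Lipschitz continuity of $\nabla f$. Let
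$$p_{r,n}=\Phi^{K_n}x_r,\qquad\mu_{r,n}=x_r+m_{r,n},\qquad Z^2=R^2+[\nu]^2,\qquad W=[p-\bar p].$$
Also let $V=\gamma K_0\bar K\mathcal E_2$ and $\Lambda=\gamma K_0\bar K\mathcal E_3$.

If the $K_n$ are equal, then $m_{r,n}$ does not depend on $n$. Thus, in all cases, (1), (6), and (7) give
$$[\nu]^2\le\hat q\,[\mu-x]^2+V,\qquad[\mu-p]^2\le\Lambda.\tag{9}$$
Since $x_{r+1}=\bar\mu_r+\nu_r$, averaging (8) over $n$ and summing over $r$ gives
$$2\gamma K_0\bar K\mathcal E+[\mu-\bar\mu]^2\le Z^2+\Lambda.\tag{10}$$
Consequently, $W\le[\mu-\bar\mu]+[\mu-p]\le Z+2\sqrt\Lambda$.

*Step 3: bounding the updates.* We claim that
$$[p-x]^2\le\Gamma\big(Z+3\sqrt\Lambda\big)^2.\tag{11}$$

First, put $p_{0,n}=x^*$ and $A^2=\sum_r\mathbb E\|x_r-\bar p_{r-1}\|^2$. Since $\nu_r$ is conditionally centered, $A^2\le Z^2+\Lambda$. By (5), each worker satisfies
$$\sum_r\|p_{r,n}-p_{r-1,n}\|^2\le\sum_r\|x_r-p_{r-1,n}\|^2.$$
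Averaging over $n$ gives $\sum_r\mathbb E\|\bar p_r-\bar p_{r-1}\|^2\le A^2+W^2$. Therefore
$$[p-x]^2=[\bar p-x]^2+W^2\le2(A^2+W^2)+2A^2+W^2\le7\big(Z+2\sqrt\Lambda\big)^2.$$
This proves (11) for $c\ge1$.

For $c\le1$, use the common comparison points $z_1=x^*$ and $z_{r+1}=\frac1{N\bar K}\sum_nK_np_{r,n}$. Averaging (3) over $n$ and applying Jensen's inequality,
$$\frac1N\sum_n\|p_{r,n}-z_r\|^2+2\gamma\bar K\big(f(z_{r+1})-f(z_r)\big)\le\|x_r-z_r\|^2.$$
Summing over $r$ gives $[\bar p-z]^2+W^2\le[x-z]^2$. Hence
$$[p-x]^2\le2[\bar p-z]^2+2[x-z]^2+W^2\le4[x-z]^2-W^2.$$
Next, we have
$$x_{r+1}-z_{r+1}=\nu_r+(\bar\mu_r-\bar p_r)-\frac1N\sum_n\Big(\frac{K_n}{\bar K}-1\Big)(p_{r,n}-\bar p_r).$$
The last two terms are determined by $x_r$, so $[x-z]^2\le Z^2+(\sqrt\Lambda+cW)^2$. It follows that
$$[p-x]^2\le4Z^2+4\Lambda+8W\sqrt\Lambda+(4c^2-1)W^2.$$
The first three terms total at most $4(Z+3\sqrt\Lambda)^2$. The last is at most $(\Gamma-4)(Z+3\sqrt\Lambda)^2$. This proves (11).

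*Step 4: conclusion.* By (9) and (11), $Z^2\le R^2+V+\Gamma\hat q\,(Z+4\sqrt\Lambda)^2$. Since $\Gamma\hat q<1$,
$$Z\le\frac{\sqrt{R^2+V}+4\sqrt\Lambda}{1-\sqrt{\Gamma\hat q}},\qquad Z^2+\Lambda\le\frac{2(R^2+V)+33\Lambda}{(1-\sqrt{\Gamma\hat q})^2}.$$
Substituting into (10) completes the proof. ∎

**Remark 1 (Interpretation of Theorem 1).** Suppose that $K_n=K$ and $q_n=q_1$ for all workers, and that $\bar q\le1/5$. Optimizing $\gamma$ gives
$$\mathcal E=O\left(\frac{LR^2}{KK_0}+\frac{\sigma R\sqrt{1+q_1}}{\sqrt{NBKK_0}}+\Big(\frac{L\sigma^2R^4}{BKK_0^2}\Big)^{1/3}\right).$$
Apart from the factor $\sqrt{1+q_1}$, this is the rate of unquantized local SGD [6], [7]. Under the restriction $\gamma LK=O(1)$ of [1], [4], [5], the term $\mathcal E_1$ cannot fall below order $LR^2/K_0$. Theorem 1 improves this term by a factor of $K$.

## IV. Quantization Thresholds

In this section, we show that the constant $1/4$ cannot be improved, compare three classes of losses, and examine a standard quantizer.

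### A. Divergence Above the Threshold

The following lemma shows that the factor $4$ in (4) is approached as $K$ grows. The idea of a planar convex function whose gradient flow rotates a point with little loss of norm is due to Baillon [16]. We need a half turn, with a quantitative bound for discrete steps.

**Lemma 2 (Half Turn).** There is a universal constant $c_0$ with the following property. For each $\epsilon\in(0,1)$, there is a convex function $g:\mathbb R^2\to[0,\infty)$, positively homogeneous of degree two and with smoothness constant less than $1$, such that:

(i) $g(s,0)=0$ for $s\le0$, and $g(s,t)=0$ implies $s\le0$ and $|t|\le\epsilon|s|$.

(ii) With $e=(1,0)$, gradient descent on $g$ satisfies $\|\Phi^Ke+e\|\le\epsilon$ whenever $\gamma\le1$ and $\gamma K\ge\exp(c_0/\epsilon)$.

*Proof.* Let $m$ be the smallest even integer with $m\ge2000/\epsilon$, and let $h=\pi/m$. Define the weighted squared hinge loss
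$$g(s,t)\triangleq\frac12\sum_{j=1}^m2^{-j}\big(s\sin jh-t\cos jh\big)_+^2.$$
Its smoothness constant is at most $1-2^{-m}$, and it vanishes on the negative $s$-axis. If $g(s,t)=0$, the terms $j=m/2$, $m$, and $1$ give $s\le0$ and $s\tan h\le t\le0$. This proves (i).

Identify $\mathbb R^2$ with $\mathbb C$. Let $x$ have argument $\varphi\in[0,\pi-h)$, and put $\psi_j=jh-\varphi$. Direct differentiation gives
$$\Phi x=(1-\gamma a+\mathrm i\gamma b)\,x,\qquad a=\sum_{\psi_j>0}2^{-j}\sin^2\psi_j,\qquad b=\frac12\sum_{\psi_j>0}2^{-j}\sin2\psi_j.$$
Let $j_0\le m-1$ be the first index with $\psi_j>0$, and let $\lambda=2^{-j_0}$. Then $\psi_{j_0+l}\in(lh,(l+1)h]$, so
$$a\le\lambda h^2\sum_{l\ge0}(l+1)^22^{-l}=12\lambda h^2,\qquad b\le\lambda h\sum_{l\ge0}(l+1)2^{-l}\le2h.$$
The term $l=1$ contributes at least $\lambda/m$ to $b$. Negative terms have $l\ge m/2$, and their total magnitude is at most $\lambda2^{-m/2}\le\lambda/(2m)$. Therefore
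$$b\ge\frac{\lambda}{2m}\ge\frac{2^{-m}}m,\qquad a\le\frac{240\,b}m.$$

One step increases the argument by $\alpha=\arctan\frac{\gamma b}{1-\gamma a}\in[\gamma b/2,\,4h]$. It multiplies the modulus by at least $1-\gamma a\ge1-480\alpha/m$. The modulus does not increase, because $0$ is a minimizer.

Starting from $e$, the argument therefore enters $[\pi-h,\pi+3h]\subset[0,4]$ within $8m2^m/\gamma$ steps. At that time the modulus is at least $1-1920/m$. The iterate is then within $(1920+3\pi)/m\le\epsilon$ of $-e$. It stays within this distance because $-e$ is a minimizer. ∎

**Theorem 2 (Divergence of GenQSGD).** Let $N$ and $q_0,\dots,q_N$ be arbitrary with $\bar q>1/4$, and put $\delta=\min\{2\sqrt{\bar q}-1,\,1/10\}$. Suppose that $\gamma\le1/L$ and $\gamma LK\ge\exp(80c_0/\delta)$. Then there are a finite dimension $D$, an $L$-smooth strongly convex $f$, quantizers satisfying Assumption 1, and a point $x_1$ such that, in the exact-gradient setting,
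$$\min\{\|x_r-x^*\|,\ \|Px_r-x^*\|\}\ge\tfrac12(1+\delta/2)^{r-1}$$
for all $r$ and on every sample path.

*Proof.* Rescale so that $L=1$. Assumption 1 only bounds the variances from above, so we may decrease the $q_n$ until $\bar q=(1+\delta)^2/4$. Let $\rho=1+\delta/2$, $\eta=\delta/20$, and $\epsilon=\eta/4$. Choose integers $M\ge2/\epsilon^2$ and $J\ge2$ with $1/(\rho^J-1)\le\eta$.

*The loss.* The space is an orthogonal sum of planes indexed by $(j,n,i)$, where $j\in\mathbb Z/J\mathbb Z$, $0\le n\le N$, and $1\le i\le M$. The planes with the same $j$ form *block* $j$.

Let $f$ be the sum of the function $g$ of Lemma 2 over all planes, plus $\frac\kappa2\|x\|^2$. Here $0<\kappa\le\epsilon/(\gamma K)$ is small enough that $f$ is $1$-smooth. Then $x^*=0$, and $P$ is positively homogeneous and acts on each plane separately.

Let $e_{j,n,i}$ be the vector $e$ in plane $(j,n,i)$. On the unit ball, the quadratic term changes the result of $K$ steps by at most $\gamma\kappa K\le\epsilon$. Hence $\|Pe_{j,n,i}+e_{j,n,i}\|\le2\epsilon$. The unit vectors
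$$v_{j,n,i}\triangleq\frac{e_{j,n,i}-\frac1M\sum_{i'}e_{j,n,i'}}{\sqrt{1-1/M}}$$
sum to zero over $i$ and satisfy $\|v_{j,n,i}-e_{j,n,i}\|\le\sqrt{2/M}\le\epsilon$.

Call $w=\sum_nt_nv_{j,n,i_n}$, with all $t_n\ge0$, a *kick in block $j$*. By nonexpansiveness, homogeneity, and separability, every kick satisfies
$$\|Pw+w\|\le\eta\|w\|.\tag{12}$$

*The quantizers.* Let $j(y)$ index a block of $y$ with the largest norm, and let $d(y)$ be that norm. With $I$ uniform on $\{1,\dots,M\}$, define
$$Q_n(y)=y+\sqrt{q_n}\,d(y)\,v_{j(y)+1,n,I}\quad(n\in\mathcal N),\qquad Q_0(y)=y+\sqrt{q_0}\,\|y\|\,v_{j(y)+1,0,I}.$$
These satisfy Assumption 1.

*The induction.* Put $x_0=0$ and $x_1=w_1=v_{1,0,1}$. We claim that $x_r=Px_{r-1}+w_r$, where $w_r$ is a kick in block $r$, and that the norms $a_r=\|w_r\|$ satisfy $a_r\ge\rho a_{r-1}$ for $r\ge2$.

Suppose that this holds up to time $r$. The map $P$ does not increase the norm of any block. Summing the earlier kicks in each block shows the following.

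- Block $r$ of $x_r$ is within $\eta a_r$ of $w_r$.
- Every other block has norm at most $(1+\eta)a_r/\rho$.
- Block $r+1$ has norm at most $\rho\eta a_r\le2\eta a_r$.

By (12), block $r$ of $\Delta_r=Px_r-x_r$ has norm $d\ge(2-3\eta)a_r$. Every other block of $\Delta_r$ has norm at most $2(1+\eta)a_r/\rho<d$, and block $r+1$ has norm at most $4\eta d$. Thus $j(\Delta_r)=r$.

The server's input is therefore $y=\Delta_r+w'$, where $w'$ is a kick in block $r+1$. Its norm is $\sqrt u\,d$, with $u=N^{-2}\sum_{n\in\mathcal N}q_n$. Since $\sqrt u\le0.55$, we still have $j(y)=r$. Restricting $y$ to blocks $r$ and $r+1$ gives $\|y\|\ge(1-4\eta)\sqrt{1+u}\,d$.

The server adds a kick in block $r+1$ that is orthogonal to $w'$. Hence
$$a_{r+1}^2=ud^2+q_0\|y\|^2\ge\bar q(1-4\eta)^2d^2,$$
and so $a_{r+1}\ge(1+\delta)(1-4\eta)(1-3\eta/2)a_r\ge\rho a_r$. This proves the claim.

Finally, the first bullet and (12) show that block $r$ of both $x_r$ and $Px_r$ has norm at least $(1-2\eta)a_r\ge\frac12\rho^{r-1}$. ∎

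### B. Thresholds for Three Classes of Losses

Consider the exact-gradient setting. We call $q$ *safe* for a class of $L$-smooth losses if $\mathbb E\|\nabla f(x_r)\|^2\to0$ for every loss in the class, all $N$, $D$, and $x_1$, and all quantizers with $\bar q\le q$. The *threshold* of the class is the supremum of the values that are safe for all $K$ and all $\gamma\le1/L$.

**Theorem 3 (Thresholds of GenQSGD).**

(i) The threshold for convex quadratic losses with a minimizer is $1$.

(ii) The threshold for convex losses with a minimizer is $1/4$, and so is the threshold for strongly convex losses. For $\gamma=1/(2L)$ and a given $K$, the supremum of the safe values is $1/4+\Theta(1/\log K)$ as $K\to\infty$.

(iii) The threshold for non-convex losses that are bounded below is $0$.

*Proof.* (i) Take $x^*=0$. Then $P$ is a symmetric matrix with eigenvalues in $[0,1]$, so $\|Px\|^2+\|Px-x\|^2\le\|x\|^2$. By (2),
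$$\mathbb E_r\|x_{r+1}\|^2\le\|x_r\|^2-(1-\bar q)\|\Delta_r\|^2.$$
Thus $\sum_r\mathbb E\|\Delta_r\|^2<\infty$ when $\bar q<1$, and Lemma 1(iii) gives safety.

Conversely, let $f(x)=Lx^2/2$ and $\gamma=1/L$. Let the uplink be exact, and let $Q_0(y)$ be $0$ or $2y$ with equal probability. Then $\bar q=1$ and $|x_r|$ is constant.

(ii) By (2) and (4), $\sum_r\mathbb E\|\Delta_r\|^2<\infty$ whenever $\bar q<(1+\beta)^2/4$. This bound is always at least $1/4$. For $\gamma=1/(2L)$, it is at least $1/4+1/(4H_K)$. Theorem 2 gives both converses, the second with $\delta=80c_0/\ln(K/2)$.

(iii) Fix $q>0$, and take $\gamma=L=1$ and $K\ge4(1+q)/q^2$. Let $f'$ have period $(1+q)K$ and equal $-1$ on $[0,K]$. On $[K,(1+q)K]$, let $f'+1$ be the symmetric tent of height $2(1+q)/q$. Then $f'$ is $1$-Lipschitz and has mean zero, so $f$ is periodic and bounded.

Let the uplink be exact. Let $Q_0(y)=(1+q)y$ with probability $1/(1+q)$, and $Q_0(y)=0$ otherwise, so that $\bar q=q$. From $x_1=0$, each local run moves by exactly $K$. Hence every $x_r$ is a multiple of the period, and $|f'(x_r)|=1$. ∎

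**Remark 2 (Interpretation of Theorem 3).** The conflict between quantization and local iterations suggested by the bound in [1] is real for non-convex losses. For convex losses it disappears below $1/4$. Just above $1/4$, failure requires exponentially many local iterations, so the size of $K$ in Theorem 2 is unavoidable.

### C. Random Sparsification

The quantizers in Theorem 2 are tailored to the loss. We now consider random sparsification, which keeps each coordinate with probability $1/\omega$ and multiplies the kept coordinates by $\omega$. Its relative variance is $\omega-1$. When it is used on the downlink alone, Theorem 3 shows that it is safe for convex losses if $\omega<5/4$, and for quadratic losses if $\omega<2$.

**Theorem 4 (Failure of Random Sparsification).** Let the uplink be exact, and let the server sparsify with $\omega\in(3/2,2)$. There are a $1$-smooth convex loss on $\mathbb R^3$ and a point $x_1$ with the following property. In the exact-gradient setting with $\gamma=1$ and all sufficiently large $K$, every $x_r$ is at distance at least $1$ from the set of minimizers, on every sample path.

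*Proof.* Let $\delta=(2\omega-3)/8$, $\epsilon=(2-\omega)\delta/4$, and $b=2/(2-\omega)$. Take $g$ from Lemma 2. For $0<\kappa\le1/4$, define
$$f(s,t,t')=\tfrac14\big(|s|-\tfrac32\big)_+^2+\kappa\,g\big(s-\tfrac12,t\big)+\kappa\,g\big(-s-\tfrac12,t'\big).$$
This function is convex and $1$-smooth, with minimum value $0$. By Lemma 2(i), its minimizers satisfy $|s|\le1/2$ and $|t|,|t'|\le\epsilon$. It suffices to show that the algorithm never leaves
$$\Omega\triangleq\{\tfrac32\le|s|\le b,\ |t|\le\delta,\ |t'|\le\delta\}.$$
By the symmetry $(s,t,t')\mapsto(-s,t',t)$, we need only consider $x=(s,t,t')\in\Omega$ with $s>0$.

Gradient descent from $p=(\frac32,0,0)$ stays in the unit disc about $(\frac12,0,0)$ in the plane $t'=0$. Indeed, the first and third terms of $f$ have zero gradient on that disc. By Lemma 2(ii), the trajectory eventually stays within $\epsilon$ of $(-\frac12,0,0)$.

For $\kappa=0$, a fixed number of steps takes every such $x$ to within $\epsilon/2$ of $(\frac32,t,t')$. Fix $\kappa>0$ small enough that these steps end within $\epsilon+2\delta$ of $p$. By nonexpansiveness, for all large $K$,
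$$\|Px-(-\tfrac12,0,0)\|\le2\epsilon+2\delta.$$

The distance from $\Phi^Kx$ to the set of minimizers tends to zero, uniformly on the compact set $\Omega$ by nonexpansiveness. So, for large $K$, the last two coordinates of $Px$ have magnitude at most $2\epsilon$.

A dropped coordinate does not change. If the second or third coordinate is kept, its new magnitude is at most $(\omega-1)\delta+2\omega\epsilon\le\delta$. If the first coordinate is kept, its new magnitude differs from $(\omega-1)s+\omega/2$ by at most $4(\epsilon+\delta)\le2\omega-3$. It therefore lies between $3/2$ and $(\omega-1)b+2=b$. ∎

## V. Optimization of the Server Step Size

In this section, we determine how much the server must scale down its update when the quantizers are too coarse for GenQSGD.

### A. Problem Formulation

The server step size $\theta$ changes neither the time nor the energy of a global iteration in the cost model of [1]. A small $\theta$ suppresses quantization errors, but it also discards part of the local progress.

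**Problem 2 (Largest Safe Server Step Size).** Given $q$, find the supremum $\theta^*(q)$ of the values $\theta\in(0,1]$ for which $q$ is safe for convex losses, for all $K$ and all $\gamma\le1/L$.

### B. Solution

**Theorem 5 (Solution of Problem 2).**

(i) With server step size $\theta$, the threshold for convex losses is $(1-\theta)/\theta$ if $0<\theta\le1/2$, and $1/(4\theta^2)$ if $1/2\le\theta\le1$. Consequently,
$$\theta^*(q)=\begin{cases}1,&q\le1/4,\\[2pt] 1/(2\sqrt q),&1/4\le q\le1,\\[2pt] 1/(1+q),&q\ge1.\end{cases}$$

(ii) If $\theta>1$ is allowed, then $q=0$ is safe for all $K$ and all $\gamma\le1/L$ when $\theta<3/2$, and this fails when $\theta>3/2$.

*Proof.* Let $P_\theta=(1-\theta)\mathrm{Id}+\theta P$. This map is nonexpansive and fixes $x^*$. By Lemma 1(iii), safety follows whenever $\sum_r\mathbb E\|\Delta_r\|^2<\infty$.

*Sufficiency for $\theta\le1/2$.* We use the classical Krasnosel'skii–Mann identity
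$$\|x+\theta d-x^*\|^2=(1-\theta)\|x-x^*\|^2+\theta\|x+d-x^*\|^2-\theta(1-\theta)\|d\|^2.\tag{13}$$
Together with (2), it gives
$$\mathbb E_r\|x_{r+1}-x^*\|^2\le\|x_r-x^*\|^2-\theta(1-\theta-\theta\bar q)\|\Delta_r\|^2.$$
The sum is therefore finite if $\bar q<(1-\theta)/\theta$.

*Sufficiency for $1/2<\theta\le1$.* Let $z_1=x^*$ and $z_{r+1}=z_r+(2\theta-1)(Px_r-z_r)$. Put $u_r=x_r-z_r$ and $v_r=Px_r-z_r$. By convexity,
$$(2\theta-1)\sum_{r\le K_0}\big(f(Px_r)-f(z_r)\big)\ge f(z_{K_0+1})-f^*\ge0.$$
Hence (3) gives $\sum_r\|v_r\|^2\le\sum_r\|u_r\|^2$. Moreover, $u_{r+1}=(1-\theta)(u_r+v_r)+\theta\nu_r$. By the parallelogram law and $4(1-\theta)^2\le1$,
$$\sum_r\mathbb E\|\Delta_r\|^2\le\sum_r\mathbb E\big[4\|u_r\|^2-\|u_r+v_r\|^2\big]\le4R^2+4\theta^2\bar q\sum_r\mathbb E\|\Delta_r\|^2.$$
The sum is bounded uniformly in $K_0$ if $4\theta^2\bar q<1$.

*Necessity for $1/2<\theta\le1$.* Use the construction of Theorem 2 with an exact uplink and $\theta^2q_0=(1+\delta)^2/4$, for any $\delta\in(0,1/10]$. Now $x_r=P_\theta x_{r-1}+w_r$. The map $P_\theta$ does not increase block norms, so the bounds on the blocks of $x_r$ and $\Delta_r$ are unchanged. The new kick has norm $\theta\sqrt{q_0}\|\Delta_r\|\ge(1+\delta)d/2\ge\rho a_r$, and the iterates diverge.

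*Necessity for $\theta\le1/2$.* Let $q>(1-\theta)/\theta$. Then we can choose $\rho>1$ with $\rho^2<(1-2\theta)^2+4\theta^2q$.

Let $f$ be the sum of $g$ over $M\ge2/\epsilon^2$ planes, with vectors $e_i$ and $v_i$ as in Theorem 2. Use an exact uplink and $Q_0(y)=y+\sqrt q\|y\|v_I$. Every nonnegative combination $w$ of the $e_i$ satisfies $\|Pw+w\|\le\epsilon\|w\|$.

Let $I_r$ be the index drawn at iteration $r$, and define
$$x_1=w_1=e_1,\qquad a_r=\theta\sqrt q\|\Delta_r\|,\qquad w_{r+1}=(1-2\theta)w_r+a_re_{I_r}.$$
Suppose that $\|x_r-w_r\|\le\sqrt\epsilon\|w_r\|$. Then $\|\Delta_r+2w_r\|\le3\sqrt\epsilon\|w_r\|$. For $\epsilon$ small enough, depending only on $\theta$, $q$, and $\rho$, it follows that
$$\|w_{r+1}\|^2\ge(1-2\theta)^2\|w_r\|^2+a_r^2\ge\rho^2\|w_r\|^2$$
and
$$\|x_{r+1}-w_{r+1}\|\le\|x_r-w_r\|+\epsilon\|w_r\|+\epsilon a_r\le\rho\sqrt\epsilon\|w_r\|\le\sqrt\epsilon\|w_{r+1}\|.$$
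By induction, $\|\Delta_r\|\to\infty$. Hence $\|\nabla f(x_r)\|\to\infty$ by Lemma 1(iii).

*Part (ii).* Here $x_{r+1}-Px_r=(\theta-1)\Delta_r$, so (4) gives safety for $1<\theta<3/2$. For $3/2<\theta<2$, apply the proof of Theorem 4 with $\omega=\theta$ and all coordinates kept. For $\theta\ge2$, take $f(x)=Lx^2/2$ and $\gamma=1/L$. ∎

The choice $\theta=1/(1+\hat q)$ also covers stochastic gradients and unequal numbers of local iterations.

**Theorem 6 (Convergence with Arbitrary Quantizers).** Suppose that Assumptions 1–3 hold, $\gamma\in(0,1/L]$, and $\theta=1/(1+\hat q)$. Then, for all $K_0,K_1,\dots,K_N$ and $B$,
$$\mathcal E\le\frac12\Big((1+\hat q)\mathcal E_1+\frac{\mathcal E_2}{1+\hat q}+\mathcal E_3\Big).$$

*Proof.* Take $V$ and $\Lambda$ as in the proof of Theorem 1. By (1), (6), and the convexity of the squared norm,
$$\mathbb E_r\|x_{r+1}-x^*\|^2\le\frac1N\sum_n\Big(\|x_r+\theta m_{r,n}-x^*\|^2+\theta^2\hat q\|m_{r,n}\|^2\Big)+\frac{\theta^2V}{K_0}.$$
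Apply (13) with $d=m_{r,n}$. The terms in $\|m_{r,n}\|^2$ cancel, because $\theta^2\hat q=\theta(1-\theta)$. Applying (8) and summing over $r$ gives $2\theta\gamma K_0\bar K\mathcal E\le R^2+\theta^2V+\theta\Lambda$. ∎

**Remark 3 (Use in Parameter Optimization).** For equal $K_n=K$, the bounds in Theorems 1 and 6 are posynomials in $(K_0,K,B,\gamma)$, as are the time and energy costs in [1]. For convex losses, the continuous energy minimization under either bound is thus a geometric program, and it needs no constraint on $\gamma LK$.

## VI. Numerical Examples

We evaluate the formulas above for three choices of quantizers. No simulations are involved.

1. **Natural compression** [17] has $q_n=1/8$. On both links, it gives $\bar q=1/8+9/(64N)$. Theorem 1 then applies to any common $K$ if $N\ge2$, and to arbitrary $K_1,\dots,K_N$ if $N\ge8$.
2. **The QSGD quantizer** [18] randomly rounds each coordinate of $y$ to a multiple of $\|y\|/s$, so its relative variance is at most $D/(4s^2)$. On the downlink alone, it is safe for every $K$ once $s>\sqrt D$.
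3. **The system in [1]** has $N=10$, $q_0=4.9$, and $q_n=9.9$, so $\bar q\approx10.74$. These variances do not guarantee convergence for all $K$, even on quadratic losses. Theorem 5 gives $\theta^*\approx0.085$, and Theorem 6 applies at this value.

## VII. Conclusion

We determined how much quantization GenQSGD tolerates when the number of local iterations is unrestricted. The threshold on the end-to-end relative variance is $1$ for quadratic losses, $1/4$ for convex losses, and $0$ for non-convex losses. Below $1/4$, GenQSGD obeys an error bound of the same form as unquantized local SGD. Above it, we found exactly how much the server must scale down its update.

Two constants remain open. For arbitrarily unequal $K_n$, our results place the threshold on $\hat q$ between $1/7$ and $1/4$. For random sparsification on the downlink, they place it between $1/4$ and $1/2$.
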